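\documentclass[12pt]{article}
\usepackage{times,amssymb,amsmath,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\sign{\mathop{\rm sign}}
\def\eop{\hfill$\square$\medskip}

\begin{document}

\title{\Large\bf Nearly Minimax Estimation of the Personalized Minimum Clinically Important Difference in Polynomial Time, under Monotonicity and Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The personalized minimum clinically important difference (MCID) is usually estimated by minimizing a non-convex loss, and its theory either concerns a global minimizer that may be out of reach or assumes a benign loss surface. This paper removes the gap under two conditions. The probability of a positive report is monotone in the diagnostic measurement, and the conditional density of the measurement is bounded above and below on a known interval whose middle half contains the thresholds. For an MCID that is linear in $d$ features, a one-pass estimator using $O(nd^2)$ operations has expected excess misclassification error $O(\sqrt{d\log n/n})$, which is minimax up to the logarithm. No smoothness, low noise condition or initial estimate is needed, and the distribution of the clinical profiles is arbitrary. An oracle inequality covers kernels and misspecified models. Under low noise, a localized version adaptively attains the optimal exponent of $n$ for the linear MCID. Its dependence on $d$ is also optimal up to logarithms when the profiles are log-concave and $n$ exceeds a power of $d$. If either monotonicity or the density condition is dropped, statistical query algorithms need superpolynomial complexity.
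\end{abstract}

\section{Introduction}

A statistically significant treatment effect need not be one that patients notice. The minimum clinically important difference (MCID) is the change in a diagnostic measurement $X$ at which patients begin to report a benefit. Hedayat, Wang and Xu (2013) made this notion precise. Given a patient-reported outcome $Y\in\{-1,1\}$ and a clinical profile $Z$, they defined the personalized MCID $c^*(z)$ as the minimizer of $P(Y\ne\sign(X-c(Z)))$. Their structural assumption is that, for each profile, a larger improvement makes a positive report more likely.

They also met the main obstacle. The hinge and logistic losses are not Fisher consistent for rules of the form $x-c(z)$. They therefore used a non-convex loss with a small smoothing parameter, and bounded the error of its global minimizer. Their algorithm is not guaranteed to find that minimizer, so the theory need not apply to the estimate that is computed.

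Later work has left this gap open. In the linear case the problem is a form of maximum score estimation (Manski, 1975; Horowitz, 1992). The rates of Massart and N\'ed\'elec (2006) and Mukherjee et al.\ (2021) concern exact optimizers of the 0-1 loss. Feng et al.\ (2022) gave a path-following algorithm with nearly minimax error for sparse thresholds. They assume a smooth density of $X$ given $(Y,Z)$, and restricted strong convexity of the smoothed empirical risk on the set being searched. Convex surrogates are valid under further distributional restrictions (Liu et al., 2026). The special regressor method of Lewbel (2000) divides by the conditional density of $X$, and targets the mean of a latent threshold, whereas the MCID is its median.

Learning theory suggests that the obstacle is serious. A linear MCID is a halfspace observed with label noise that may approach $1/2$. Efficient algorithms approach the optimal error under bounded or low noise when the covariates are, for example, isotropic log-concave (Diakonikolas et al., 2020, 2021; Zhang and Li, 2021). For arbitrary covariates there are superpolynomial statistical query lower bounds (Chen et al., 2020; Nasser and Tiegel, 2022). Without a noise condition such bounds hold even for Gaussian covariates (Diakonikolas et al., 2022).

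This paper shows that the monotonicity assumption of Hedayat et al.\ makes the problem tractable, once it is combined with an overlap condition on the scalar $X$. We construct a recursion of Kalman type that chooses a separate smoothing window for each patient. For a linear MCID its expected excess error is $O(\sqrt{d\log n/n})$ under every distribution of $Z$. The response curves may be flat or discontinuous, and may change arbitrarily from one profile to the next. To our knowledge, no polynomial-time estimator was known to come within logarithmic factors of the minimax rate in this model. Our overlap condition is stronger than the density lower bound of Hedayat et al., which is imposed only at the threshold. On the other hand, our main theorem needs neither their low noise assumption nor their H\"older assumption.

The recursion is an online Newton method (Hazan et al., 2007), viewed as exponential weighting with a Gaussian prior (van der Hoeven et al., 2018). The idea of charging smoothing bias to a log-determinant comes from bandit convex optimization (Lattimore and Gy\"orgy, 2023; Fokkema et al., 2024). There the learner chooses where to evaluate a convex loss, and the cited bounds grow at least as $d^{3/2}$. Here $X$ is passively observed, its density is unknown, and the risk is not convex. The new ingredient is the quadratic loss (\ref{eq:q}), with a window proportional to the current predictive variance.

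Section 2 presents the assumptions and the estimator, and Section 3 gives the main error bounds. Section 4 obtains fast rates under low noise. Section 5 gives statistical and computational lower bounds, and Section 6 concludes. All proofs are in the appendices.

\section{A sequential framework for personalized MCID}

\subsection{Formulating MCID}

We observe $n\ge2$ independent copies $(X_t,Y_t,Z_t)$ of $(X,Y,Z)$. Write $p_z(x)=P(Y=1|X=x,Z=z)$ and $\eta_z(x)=2p_z(x)-1$, and let $\sign(0)=1$.

\medskip
{\it Assumption A (monotonicity).} For every $z$, the function $\eta_z$ is non-decreasing, and
\begin{equation}
\eta_z(x)(x-c^*(z))\ge0\quad\mbox{for all }x. \label{eq:sign}
\end{equation}

{\it Assumption B (overlap).} There are a constant $\kappa\ge4$ and a function $b(z)>0$ such that, for every $z$, $|c^*(z)|\le1$ and the law of $X$ given $Z=z$ has on $[-2,2]$ a density $f_z$ with $b(z)/\kappa\le f_z\le b(z)$.
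\medskip

Assumption B says, after a choice of origin and scale, that measurements are observed throughout the plausible range of the threshold. The origin and scale may be known functions of $z$. The density is unknown and need not be continuous, and $X$ is unrestricted outside $[-2,2]$. Since $f_z$ integrates to at most one, $b(z)\le\kappa/4$. We write $\bar b=Eb(Z)$.

The excess error of a threshold value $s$ at profile $z$, and of a threshold function $c$, are
$$
e_z(s)=P(Y\ne\sign(X-s)|Z=z)-P(Y\ne\sign(X-c^*(z))|Z=z),\qquad e(c)=Ee_Z(c(Z)).
$$
Both lie in $[0,1]$. Although $e_z$ need not be convex, it is comparable to a convex function.

\begin{lemma}
Under Assumptions A and B, $g_z(s)=\int_{c^*(z)}^s\eta_z(x)dx$ is non-negative and convex, and $\eta_z(x)(s-x)\le g_z(s)-g_z(x)$ for all $s$ and $x$. For $|s|\le2$,
$$
b(z)g_z(s)/\kappa\le e_z(s)\le b(z)g_z(s).
$$
\end{lemma}

Lemma 1 does not provide a convex empirical loss, since each patient is seen at only one value of $X$. One can estimate a gradient from the patients with $|X-c(Z)|\le\delta$. With a common window $\delta$, however, the usual bounds give a bias of order $\delta$ and a stochastic error of order $(d/(n\delta))^{1/2}$. These balance at $(d/n)^{1/3}$, well short of $(d/n)^{1/2}$.

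\subsection{Estimating MCID}

Let $\phi$ map profiles into a separable Hilbert space $\cal H$, with $E\|\phi(Z)\|^2<\infty$. The choice $\phi(z)=z$ gives linear thresholds, and $\phi(z)=K(z,\cdot)$ gives the reproducing kernel Hilbert space of a kernel $K$. Fix a starting function $c_0$, which may be zero, a step size $\gamma\in(0,1/6]$ and a penalty $\lambda>0$. The recursion maintains a vector $\mu_t$, a positive definite operator $\Sigma_t$, and the threshold
$$
c_t(z)=c_0(z)+\langle\mu_t,\phi(z)\rangle,\qquad\mbox{starting from }\mu_1=0,\quad\Sigma_1=(n\gamma\lambda)^{-1}I.
$$
For patient $t$, put $\phi_t=\phi(Z_t)$ and
$$
m=c_t(Z_t),\qquad v=\langle\phi_t,\Sigma_t\phi_t\rangle,\qquad u=X_t-m,\qquad\delta=(v+\gamma)/5.
$$
If $m^2+v\le2$, define the quadratic loss
\begin{equation}
q_t(s)=W(s-X_t)\Big\{1+\frac{u(s-m)}{5\delta}\Big\},\qquad W=\frac{\gamma Y_t}{\delta}{\bf1}(|u|\le\delta). \label{eq:q}
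\end{equation}
If $m^2+v>2$, define $q_t(s)=\gamma s^2/2$. In either case let $A_t=q_t'(m)$ and $B_t=q_t''(m)$, and update
\begin{equation}
\mu_{t+1}=\mu_t-\frac{A_t}{1+B_tv}\Sigma_t\phi_t,\qquad
\Sigma_{t+1}=\Sigma_t-\frac{B_t}{1+B_tv}(\Sigma_t\phi_t)\otimes(\Sigma_t\phi_t). \label{eq:update}
\end{equation}
Thus $\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+B_t\phi_t\otimes\phi_t$. The loss (\ref{eq:q}) may be concave, but it satisfies $|B_tv|\le2\gamma<1$, so positive definiteness is preserved. The estimated MCID is $\hat c=c_T$, where $T$ is drawn uniformly from $\{1,\ldots,n\}$. The cost is $O(nd^2)$ arithmetic operations in dimension $d$, or $O(n^3)$ given a kernel matrix.

The update multiplies the Gaussian law $N(\mu_t,\Sigma_t)$ by $e^{-q_t}$. Under this law, the patient's threshold is distributed as $N(m,v)$. The factor in braces in (\ref{eq:q}) has two properties. First, it is positive for all $s\in[-1,1]$. By (\ref{eq:sign}), the true threshold therefore has non-positive expected loss, whatever the window. Second, it changes the Gaussian average of the loss from $-Wu$ to $-Wu\gamma/(5\delta)$, whose expectation is only $O(\gamma^2)$. The smoothing bias is thus cancelled without any smoothness assumption. The next lemma makes this precise.

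\begin{lemma}
Suppose that Assumptions A and B hold. Let $c=c_0+\langle\theta,\phi\rangle$ satisfy $\sup_z|c(z)|\le1$, and put
$$
\Phi_t=\tfrac12\langle\theta-\mu_t,\Sigma_t^{-1}(\theta-\mu_t)\rangle-\tfrac12\log\det(\Sigma_1\Sigma_t^{-1}).
$$
Let $E_t$ denote expectation given the first $t-1$ patients and $Z_t=z$. Then
$$
E_t(\Phi_{t+1}-\Phi_t)\le-\frac\gamma\kappa e_z(c_t(z))+3\gamma\kappa\,e_z(c(z))+10\gamma^2b(z).
$$
\end{lemma}

The inequality holds for each $z$ separately. This is why no regularity of the profile distribution is needed.

\section{Finite-sample theory}

Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $E\{\phi(Z)\otimes\phi(Z)\}$, and let $\Gamma(x)=\sum_j\log(1+x\nu_j)$.

\begin{theorem}
Suppose that Assumptions A and B hold. For every $c=c_0+\langle\theta,\phi\rangle$ with $\sup_z|c(z)|\le1$,
$$
Ee(\hat c)\le3\kappa^2e(c)+\kappa\Big\{\frac\lambda2\|\theta\|^2+\frac{\Gamma(\kappa/\lambda)}{2n\gamma}+10\bar b\gamma\Big\}.
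$$
\end{theorem}

Theorem 1 concerns the output of the recursion itself, and does not require $c^*$ to belong to the fitted class. If a non-randomized estimate is preferred, one may truncate $c_1,\ldots,c_n$ to $[-1,1]$ and average them. By Lemma 1 this multiplies the bound by at most $\kappa$. The proof uses $Y$ only through its conditional mean and the bound $|Y|\le1$. Replacing $Y$ by $(Y-1+2w)/2$ therefore gives the same result for the weighted MCID of Hedayat et al., at which $p_z$ crosses $1-w$.

In finite dimension, the dependence on $\|\theta\|$ and on the moments of $\phi(Z)$ can be removed. Suppose that $c^*=o+\theta^{*T}\phi$, where $o$ is a known offset and $\phi$ is any known map into $\mathbb R^d$. From the first $N=\lfloor n/2\rfloor$ profiles, compute $G=\sum_{i\le N}\phi_i\phi_i^T$, its pseudoinverse $G^+$, and a minimizer $\theta_0$ of $\sum_{i\le N}(o(Z_i)+\theta^T\phi_i)^2$. Let
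$$
{\cal G}=\{z:\phi(z)\in{\rm range}(G),\ \phi(z)^TG^+\phi(z)\le1\}.
$$
Run the recursion on the remaining patients, with $\lambda=1/n$, starting function $(o+\theta_0^T\phi){\bf1}_{\cal G}$ and features $(NG^+)^{1/2}\phi\,{\bf1}_{\cal G}$. Return $\hat c=o+\hat\theta^T\phi$, where $\hat\theta=\theta_0+(NG^+)^{1/2}\mu_T$.

\begin{corollary}
Suppose that Assumptions A and B hold and $c^*=o+\theta^{*T}\phi$. For a universal constant $C$ and every distribution of $Z$,
\begin{equation}
Ee(\hat c)\le C\kappa^2\frac{d\log n}{n\gamma}+10\kappa\bar b\gamma. \label{eq:lin}
\end{equation}
In particular, $\gamma=\min\{1/6,(d\log n/n)^{1/2}\}$ gives $Ee(\hat c)\le C'\kappa^2(d\log n/n)^{1/2}$, with $C'$ universal.
\end{corollary}

This choice of $\gamma$ involves no unknown quantity, and the total cost is $O(nd^2)$ when $d\le n$.

\begin{corollary}
Suppose that Assumptions A and B hold, $K(z,z)\le1$, and $c^*$ lies in a fixed ball of the reproducing kernel Hilbert space of $K$. Take $c_0=0$. The choice $\lambda=\gamma=n^{-1/3}$ gives $Ee(\hat c)=O(n^{-1/3})$. If also $\nu_j\le a\exp(-a'j^{1/p})$ for positive constants $a,a',p$, then $\lambda=1/n$ and $\gamma=(\log^{p+1}n/n)^{1/2}$ give $Ee(\hat c)=O((\log^{p+1}n/n)^{1/2})$.
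\end{corollary}

The eigenvalue condition holds for the Gaussian kernel, which Hedayat et al.\ recommend, under every distribution on a bounded subset of $\mathbb R^p$ (Belkin, 2018).

\section{Fast rates under low noise}

Assumptions A and B do not identify $c^*$ when the response curves are flat. To estimate the threshold itself, we add the condition of Tsybakov (2004).

\medskip
{\it Assumption C (low noise).} There are constants $\alpha,a_1\in(0,\infty)$ such that $P(|\eta_Z(X)|\le\xi)\le a_1\xi^\alpha$ for all $\xi>0$.
\medskip

The condition is imposed on the whole population rather than on each profile, so some patients may give almost uninformative reports. To describe the profiles $Z\in\mathbb R^d$, let $L\ge1$ be any number such that
\begin{equation}
P\big\{|h^TZ|\wedge1>L\,E(|h^TZ|\wedge1)\big\}\le n^{-2}\quad\mbox{for all }h\in\mathbb R^d. \label{eq:L}
\end{equation}
This is no restriction, since $L=n^2$ always works. We write $\bar c$ for the truncation of a function $c$ to $[-1,1]$.

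\begin{theorem}
Suppose that Assumptions A--C hold with $b(z)\equiv b$, and that $c^*(z)=\theta^{*T}z$. There is a polynomial-time estimator $\hat c(z)=\hat\theta^Tz$, which uses no knowledge of $\alpha,a_1,b,\kappa$ or $L$, such that, with $\Lambda=\min(L,d)$,
$$
Ee(\hat c)\le C\Big(\frac{\Lambda d\log^3n}{n}\Big)^{\frac{1+\alpha}{2+\alpha}},\qquad
E|\bar{\hat c}(Z)-c^*(Z)|\le C\Big(\frac{\Lambda d\log^3n}{n}\Big)^{\frac{\alpha}{2+\alpha}}.
$$
The constant $C$ depends only on $\alpha,a_1,b$ and $\kappa$. If $Z$ is log-concave, possibly with an intercept coordinate, then (\ref{eq:L}) holds with $L=12\log_2n$.
\end{theorem}

For $\alpha=1$ the threshold is estimated, up to logarithms, at the rate $(d/n)^{1/3}$ for log-concave profiles and $(d^2/n)^{1/3}$ for arbitrary ones. The estimator is described in Appendix A. It repeatedly applies Corollary 1 on short intervals around a pilot fit, which makes $\bar b$ in (\ref{eq:lin}) small. Localization of this kind is familiar from active learning (Balcan et al., 2007; Hanneke, 2014).

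\section{Lower bounds}

\subsection{Statistical limits}

Minimax lower bounds for general classification are classical (Tsybakov, 2004; Massart and N\'ed\'elec, 2006). The next result uses the same methods to check that Assumptions A and B do not permit faster rates.

\begin{theorem}
Let $X$ be uniform on $[-2,2]$ and independent of $Z$. In each case below, for every estimator $\hat c$ there is a distribution of the stated type, satisfying Assumptions A and B with $\kappa=4$, for which the bound holds.

(i) For linear $c^*$ and $d\le n$, $Ee(\hat c)\ge(d/n)^{1/2}/16$.

(ii) For $c^*$ in the unit ball of the kernel $K(z,z')={\bf1}(z=z')$ on the integers, $Ee(\hat c)\ge n^{-1/3}/23$.

(iii) Let $d\ge8$ and $n\ge d^{3/2+1/\alpha}$. For linear $c^*$, $Z$ uniform on $[-1,1]^d$, and Assumption C with $a_1=2^\alpha$,
$$
Ee(\hat c)\ge a_\alpha(d/n)^{\frac{1+\alpha}{2+\alpha}},\qquad E|\bar{\hat c}(Z)-c^*(Z)|\ge a_\alpha(d/n)^{\frac\alpha{2+\alpha}},
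$$
where $a_\alpha>0$ depends only on $\alpha$.
\end{theorem}

Hence Corollary 1 is optimal up to $\sqrt{\log n}$, and the rate $n^{-1/3}$ in Corollary 2 cannot be improved uniformly over bounded kernels. Theorem 2 has the optimal exponent of $n$. For log-concave profiles it is optimal in both $n$ and $d$, up to logarithms, in the range of part (iii).

\subsection{Computational limits}

Exact minimization of the 0-1 loss over linear thresholds attains the rate $(d/n)^{1/2}$ without monotonicity or overlap. The role of these assumptions is computational. A statistical query algorithm (Kearns, 1998) sees the distribution only by requesting expectations of functions with values in $[-1,1]$. Each answer may be wrong by at most a tolerance $\tau\in(0,1]$.

\begin{theorem}
Let $Z=(1,U)$ with $U$ uniform on $\{-1,1\}^d$, and let $c^*$ be linear with $|c^*|\le1$.

(i) Under Assumptions A and B, a statistical query algorithm attains excess error $\epsilon$ with the number of queries and $1/\tau$ both polynomial in $d$, $\kappa$ and $1/\epsilon$.

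(ii) Consider either of the following models. In the first, Assumption B holds with $\kappa=4$, but Assumption A is weakened to (\ref{eq:sign}). In the second, Assumption A holds, but the density condition is replaced by $f_z\le\log_2d$. Suppose that an algorithm with $Q\ge1$ queries returns, with probability at least $1/2$ under every distribution in the model, a classifier with excess error at most $1/d$. Then $Q/\tau^2\ge d^{a\log d}$ for all large $d$, where $a>0$ is universal.
\end{theorem}

Part (ii) hides a conjunction among high-degree parities, following Feldman (2011) and Chen et al.\ (2020). Appendix B gives a self-contained construction.

\section{Closing remarks}

Monotonicity was introduced to make the MCID well defined. Together with overlap, it also allows a linear personalized MCID to be fitted in one pass with nearly minimax excess error, under any distribution of the profiles. Several questions remain. Under low noise and arbitrary profiles our bound involves $d^2$ in place of $d$, and we do not know whether polynomial-time methods must pay this price. We do not claim optimality for each individual kernel, nor in the dependence on $\kappa$, and we have not treated sparsity. The constants in the recursion were chosen to simplify the proof, and its performance on clinical data has yet to be studied.

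\section*{Appendix A: technical proofs}

\noindent{\bf Proof of Lemma 1.} Non-negativity follows from (\ref{eq:sign}). Since $\eta_z$ is non-decreasing, $g_z$ is convex and $\eta_z(x)$ is a subgradient at $x$. For $|s|\le2$, $e_z(s)$ and $g_z(s)$ are the integrals of $|\eta_z|f_z$ and $|\eta_z|$ over the interval between $c^*(z)$ and $s$. Assumption B gives the comparison. \eop

\noindent{\bf Proof of Lemma 2.} Write $s=c(z)$, and omit $t$ and $z$ from $q,A,B,\eta,f,g$ and $b$. By (\ref{eq:update}),
$$
\Sigma_{t+1}^{-1}(\mu_{t+1}-\mu_t)=-A\phi_t,\qquad\det(\Sigma_t\Sigma_{t+1}^{-1})=1+Bv.
$$
Also $\langle\theta-\mu_t,\phi_t\rangle=s-m$ and $q(s)-q(m)=A(s-m)+B(s-m)^2/2$. Expanding the quadratic form in $\Phi_{t+1}$ gives the identity
\begin{equation}
\Phi_{t+1}-\Phi_t=q(s)-q(m)-\frac12\log(1+Bv)+\frac{A^2v}{2(1+Bv)}. \label{eq:id}
\end{equation}

{\it Case 1: $m^2+v>2$.} Here $A=\gamma m$ and $B=\gamma$. Using $\log(1+x)\ge x/(1+x)$,
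$$
\Phi_{t+1}-\Phi_t=\frac\gamma2s^2-\frac{\gamma m^2}{2(1+\gamma v)}-\frac12\log(1+\gamma v)
\le\frac\gamma2\Big(1-\frac{m^2+v}{1+\gamma v}\Big).
$$
The last fraction is at least $(m^2+v)/\{1+\gamma(m^2+v)\}\ge2/(1+2\gamma)\ge3/2$. The increment is therefore at most $-\gamma/4$. This suffices, because $e_z\le1$ and $\kappa\ge4$.

{\it Case 2: $m^2+v\le2$.} Now $\delta<1/2$ and $|m|\le\sqrt2$, so $[m-\delta,m+\delta]\subset[-2,2]$. From (\ref{eq:q}),
$$
q(m)=-Wu,\qquad A=W\Big(1-\frac{u^2}{5\delta}\Big),\qquad B=\frac{2Wu}{5\delta}.
$$
We have $|Wu|\le\gamma$, $|A|\le|W|$, $v\le5\delta$ and $|Bv|\le2\gamma\le1/3$. Since $5\delta=v+\gamma$,
$$
-q(m)-\frac{Bv}2=Wu\Big(1-\frac v{5\delta}\Big)=\frac{Wu\gamma}{5\delta}.
$$
Substitute this in (\ref{eq:id}), and use $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. We obtain
\begin{align*}
\Phi_{t+1}-\Phi_t-q(s)&\le\frac{Wu\gamma}{5\delta}+\frac{(Bv)^2}2+\frac34W^2v\\
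&\le\Big(\frac1{5\delta}+2+\frac{15}{4\delta}\Big)\gamma^2{\bf1}(|u|\le\delta)
\le\frac{5\gamma^2}\delta{\bf1}(|u|\le\delta).
\end{align*}
The window has conditional probability at most $2\delta b$, so the last expression has conditional mean at most $10\gamma^2b$.

It remains to bound $E_tq(s)$. Since $|s-m|\le1+\sqrt2<5/2$, the factor $k(x)=1+(x-m)(s-m)/(5\delta)$ lies in $[1/2,3/2]$ on the window. By Lemma 1 and Jensen's inequality,
\begin{align*}
E_tq(s)&=\frac\gamma\delta\int_{m-\delta}^{m+\delta}\eta(x)(s-x)k(x)f(x)dx
\le\frac\gamma\delta\int_{m-\delta}^{m+\delta}\{g(s)-g(x)\}k(x)f(x)dx\\
&\le3\gamma b\,g(s)-\frac{\gamma b}\kappa\cdot\frac1{2\delta}\int_{m-\delta}^{m+\delta}g(x)dx
\le3\gamma b\,g(s)-\frac{\gamma b}\kappa g(m).
\end{align*}
By Lemma 1 again, this is at most $3\gamma\kappa e_z(s)-\gamma e_z(m)/\kappa$. \eop

\noindent{\bf Proof of Theorem 1.} Let $M=(n\gamma\lambda)^{-1}\sum_{t\le n}|B_t|\phi_t\otimes\phi_t$. For $t\le n+1$ we have $0\prec\Sigma_1\Sigma_t^{-1}\preceq I+M$, and hence $\Phi_t\ge-\frac12\log\det(I+M)$. In Case 1 above, $|B_t|=\gamma$. In Case 2,
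$$
E_t|B_t|\le\frac{2\gamma b(z)}{5\delta^2}\int_{-\delta}^\delta|u|du=\frac25\gamma b(z).
$$
Thus $E_t|B_t|\le\kappa\gamma$ always, and $EM\preceq(\kappa/\lambda)E\{\phi(Z)\otimes\phi(Z)\}$. Concavity of the log-determinant gives $E\log\det(I+M)\le\Gamma(\kappa/\lambda)<\infty$. In infinite dimension, apply this to increasing finite-dimensional compressions and use monotone convergence.

Since $\gamma/\delta\le5$, the increments of $\Phi_t$ are bounded above by a constant, so each $\Phi_t$ is integrable. Now sum Lemma 2 over $t$. As $Z_t$ is independent of $c_t$,
$$
-\frac12\Gamma(\kappa/\lambda)-\frac{n\gamma\lambda}2\|\theta\|^2\le E\Phi_{n+1}-\Phi_1
\le-\frac{n\gamma}\kappa Ee(\hat c)+3n\gamma\kappa e(c)+10n\gamma^2\bar b.
$$
Rearranging proves the theorem. \eop

\noindent{\bf Proof of Corollary 1.} Add an independent profile $Z$ to the first $N$, and write $\phi=\phi(Z)$. The $N+1$ leverages are exchangeable and sum to at most $d$. The leverage of $\phi$ is one if $\phi\notin{\rm range}(G)$, and is $\phi^TG^+\phi/(1+\phi^TG^+\phi)$ otherwise. It is at least $1/2$ when $Z\notin\cal G$, so $P(Z\notin{\cal G})\le2d/(N+1)$.

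Condition on the first $N$ patients, and apply Theorem 1 with $c=c^*{\bf1}_{\cal G}$. Its coefficient vector in the new features is $(G/N)^{1/2}(\theta^*-\theta_0)$. By orthogonality of least squares residuals, its squared norm is at most $N^{-1}\sum_{i\le N}c^*(Z_i)^2\le1$. The new features have squared norm at most $N$, so $\Gamma(\kappa n)\le d\log(1+\kappa n^2)$. Both $e(c)$ and the cost of extending the fit outside $\cal G$ are at most the conditional probability that $Z\notin\cal G$. Hence
$$
Ee(\hat c)\le(3\kappa^2+1)\frac{2d}{N+1}+\frac\kappa{2n}+\frac{\kappa d\log(1+\kappa n^2)}{n\gamma}+10\kappa\bar b\gamma,
$$
which implies (\ref{eq:lin}). The last assertion follows from $\bar b\le\kappa/4$ if $\gamma<1/6$, and from $e\le1$ otherwise. \eop

\noindent{\bf Proof of Corollary 2.} Take $c=c^*$ in Theorem 1. In general $\Gamma(x)\le x\sum_j\nu_j\le x$. Under the eigenvalue condition, splitting the sum at a large multiple of $\log^pn$ gives $\Gamma(\kappa n)=O(\log^{p+1}n)$. \eop

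\noindent{\bf Proof of Theorem 2.} Constants $C$ depend only on $\alpha,a_1,b$ and $\kappa$. Put
$$
\beta=\frac\alpha{1+\alpha},\quad R=\lceil\log_2n\rceil,\quad J=\lceil\log_2\log_2n\rceil,\quad
N=\Big\lfloor\frac n{J(2R+1)}\Big\rfloor,\quad\epsilon_*=\Big(\frac{\Lambda d\log n}N\Big)^{\frac1{2-\beta}}.
$$
We may assume that $n$ exceeds a universal constant and that $\epsilon_*\le1$, since the bounds are otherwise trivial. Then $\epsilon_*\ge d\log n/N\ge1/N$.

Let $\Delta(c)$ be the probability that $\sign(X-c(Z))\ne\sign(X-c^*(Z))$. Assumption C gives $e(c)\ge\xi\{\Delta(c)-a_1\xi^\alpha\}$ for every $\xi>0$. Optimizing $\xi$ and using Assumption B,
\begin{equation}
\max\big\{E|\bar c(Z)-c^*(Z)|,\ E(|c(Z)-c^*(Z)|\wedge1)\big\}\le\frac\kappa b\Delta(c)\le C_1e(c)^\beta \label{eq:margin}
\end{equation}
for a constant $C_1\ge1$.

{\it Step 1: fitting within intervals.} Let ${\cal I}(z)\subset[-1,1]$ be given intervals, with midpoints $l(z)$ and half-lengths $r(z)>0$. On a block of $N$ patients, replace $X$ by $(X-l(Z))/r(Z)$. Apply Corollary 1 with offset $-l(z)/r(z)$ and features $z/r(z)$. On the original scale the result is a linear function, which we call the local fit.

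Suppose that $c^*(z)\in{\cal I}(z)$ for all $z$. Since $|l|+2r\le2$, the transformed data satisfy Assumptions A and B with the same $\kappa$ and with $br(z)$ in place of $b(z)$. The transformation preserves excess error, so the local fit $\tilde c$ satisfies
\begin{equation}
Ee(\tilde c)\le C\Big\{\frac{d\log n}{N\gamma}+\gamma Er(Z)\Big\}. \label{eq:local}
\end{equation}

{\it Step 2: the estimator.} Start with the pilot $c=0$, and perform $J$ stages. Each stage uses $R$ fresh pairs of blocks and one fresh validation block, all of size $N$. For each pair and each $\rho\in\{2,1,1/2,\ldots\}$ with $\rho\ge1/N$, form two systems of intervals:
\begin{align*}
{\cal I}_1(z)&=[-1,1]\cap[\bar c(z)-\rho,\bar c(z)+\rho],\\
{\cal I}_2(z)&=\{s\in[-1,1]:|s-\theta^Tz|\le1/N\mbox{ for some }\theta\in V\}.
\end{align*}
Here $V=\{\theta:\sum_i|\theta^TZ_i-\bar c(Z_i)|\le N\rho\}$, with the sum over the first block of the pair. If ${\cal I}_2(z)$ is empty or a point, replace it by $[-1,1]$. Its endpoints are found by two linear programs. On the second block, compute the local fit for both systems and every $\gamma=2^{-j}/6$ with $1\le2^j\le n$. Among these $O(\log^3n)$ candidates, the one with the fewest errors on the validation block is the next pilot. The final pilot is $\hat c$. All steps take polynomial time.

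{\it Step 3: one candidate is good.} Condition on the pilot $c$, and put $\epsilon=\max\{e(c),\epsilon_*\}$ and $D=C_1\epsilon^\beta\ge1/N$. Consider one pair of blocks.

For ${\cal I}_1$, let $\rho$ be the smallest grid value that is at least $LD$ if $LD<1$, and let $\rho=2$ otherwise. Then $r(z)\le\rho\le2LD$. As $c-c^*$ is linear, (\ref{eq:L}) and (\ref{eq:margin}) give $P\{c^*(Z)\notin{\cal I}_1(Z)\}\le n^{-2}$. Apply (\ref{eq:local}) to the distribution conditioned on $c^*(Z)\in{\cal I}_1(Z)$. The exceptional profiles, in the block and at prediction, add at most $(N+1)n^{-2}$. Thus $Ee(\tilde c)\le C\{d\log n/(N\gamma)+\gamma LD\}$.

For ${\cal I}_2$, let $\rho$ be the smallest grid value that is at least $\min(4D,2)$, so that $\rho\le8D$. By (\ref{eq:margin}), Markov's inequality and $|\bar c-c^*|\le2$, we have $P(\theta^*\in V)\ge3/4$. On this event,
$$
r(z)\le\min\{2N\rho\,\zeta(z),1\}+\frac1N,\qquad\mbox{where }\zeta(z)=\sup\Big\{|h^Tz|:\sum_i|h^TZ_i|\le1\Big\}.
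$$
We bound $\zeta$ by a standard sensitivity argument (see Langberg and Schulman, 2010). Add an independent profile $Z_{N+1}$. The space of vectors $F=(h^TZ_i)_{i\le N+1}$ has an Auerbach basis $F_1,\ldots,F_{d'}$ for the $\ell_1$ norm, with $d'\le d$. This means that $\|F_j\|_1=1$ and that the coefficients of any $F$ are at most $\|F\|_1$ in absolute value. Consequently
$$
\sum_{i\le N+1}\ \sup_{\|F\|_1\le1}|F(i)|\le\sum_{i\le N+1}\sum_{j\le d'}|F_j(i)|\le d.
$$
The summands on the left are exchangeable. The last equals $\zeta/(1+\zeta)$ evaluated at $Z_{N+1}$, read as one if $\zeta=\infty$. Hence $E(\zeta(Z_{N+1})\wedge1)\le2d/(N+1)$. Since $N\rho\ge1$,
$$
E\{r(Z){\bf1}(\theta^*\in V)\}\le4d\rho+1/N\le40dD.
$$
Applying (\ref{eq:local}) conditionally on the first block gives $E\{e(\tilde c){\bf1}(\theta^*\in V)\}\le C\{d\log n/(N\gamma)+\gamma dD\}$.

Choose the better system and the best $\gamma$ on the grid. By Markov's inequality, with probability at least $1/2$ the pair yields a candidate with
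$$
e(\tilde c)\le C\Big\{\Big(\frac{\Lambda Dd\log n}N\Big)^{1/2}+\frac{d\log n}N\Big\}
\le C\big\{(\epsilon^\beta\epsilon_*^{2-\beta})^{1/2}+\epsilon_*\big\}\le C(\epsilon\epsilon_*)^{1/2}.
$$
The $R$ pairs are independent, so they all fail with probability at most $1/n$.

{\it Step 4: validation and iteration.} The difference between the 0-1 losses of a candidate $\tilde c$ and of $c^*$ is bounded by one, and has second moment $\Delta(\tilde c)\le Ce(\tilde c)^\beta$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ its validation average differs from $e(\tilde c)$ by at most
$$
C\big\{(e(\tilde c)^\beta\log n/N)^{1/2}+\log n/N\big\}\le e(\tilde c)/2+C\epsilon_*
$$
for all candidates simultaneously. The selected candidate then has excess error at most three times the smallest one, plus $C\epsilon_*$.

Let $x_j$ be the value of $\epsilon/\epsilon_*$ after stage $j$. With probability at least $1-2J/n$, we have $x_j\le Cx_{j-1}^{1/2}$ for all $j\le J$. As $x_0\le n$, this gives $x_J\le C^2n^{2^{-J}}\le2C^2$. Since $2J/n\le1/N\le\epsilon_*$, we conclude that $Ee(\hat c)\le C\epsilon_*$. The first bound follows from $1/(2-\beta)=(1+\alpha)/(2+\alpha)$ and $n/N=O(\log^2n)$. The second follows from (\ref{eq:margin}) and Jensen's inequality.

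{\it Step 5: log-concave profiles.} By Borell's (1974) inequality, if a real variable $\xi$ has a log-concave law and $P(|\xi|\le s)\ge2/3$, then $P(|\xi|>xs)\le2^{-x/2}$ for $x\ge1$. Let $\xi=h^TZ$ and $D'=E(|\xi|\wedge1)$. If $D'=0$ or $D'\ge1/3$, then (\ref{eq:L}) is trivial for $L=12\log_2n$. Otherwise $P(|\xi|>3D')\le1/3$, and we take $s=3D'$ and $x=4\log_2n$. \eop

\noindent{\bf Proof of Theorem 3.} {\it Parts (i) and (ii).} Let $Z$ be uniform on the $d$ coordinate vectors. Take $\theta\in\{-r,r\}^d$ and $\eta_z(x)=\omega\sign(x-\theta^Tz)$, where $r\le1$, $\omega\le1/2$ and $nr\omega^2\le d/4$. If two parameters differ in one coordinate, the Kullback--Leibler divergence between the samples is
$$
\frac{nr}{2d}\,\omega\log\frac{1+\omega}{1-\omega}\le\frac{2nr\omega^2}d\le\frac12.
$$
By Pinsker's inequality, their total variation distance is at most $1/2$. At the corresponding profile, the excess errors of any threshold under the two parameters sum to at least $\omega r/2$. Averaging over coordinates and over $\theta$ shows that $Ee(\hat c)\ge\omega r/8$ for some $\theta$. For (i), take $r=1$ and $\omega=(d/n)^{1/2}/2$. For (ii), identify the coordinate vectors with $1,\ldots,d$, and take $d=\lceil n^{2/3}\rceil$, $r=d^{-1/2}$ and $\omega=1/2$.

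{\it Part (iii).} Let $T_0$ be the identity. For $0<|s|\le1$, let $T_s$ equal the identity for $|x|\ge2|s|$, vanish at $s$, and interpolate linearly on $[-2|s|,s]$ and $[s,2|s|]$. Then $T_s$ is increasing and $|T_s(x)|\ge2|x-s|/3$. Put
$$
\eta_z(x)=\ell(T_{\theta^Tz}(x)),\qquad\ell(x)=\tfrac12\sign(x)(|x|\wedge1)^{1/\alpha}.
$$
For $\|\theta\|_1\le1$, Assumptions A--C hold with $a_1=2^\alpha$. Let $r=a(d/n)^{\alpha/(2+\alpha)}$ with $0<a\le1$. The condition on $n$ gives $r\sqrt d\le1$. By the Varshamov--Gilbert lemma, there are at least $2^{d/8}$ points of $\{\pm r/\sqrt d\}^d$ with mutual Euclidean distances at least $r/2$. Add $\theta=0$ to this set.

For each $q\ge1$, Khintchine's inequality shows that $(E|h^TZ|^q)^{1/q}$ is comparable to $\|h\|_2$, with constants depending only on $q$. The thresholds are therefore separated in $L_1(P_Z)$ by a constant multiple of $r$. The curves for $\theta$ and $0$ differ only where $|x|\le2|\theta^Tz|$. There both are bounded in absolute value by $\frac12\min\{1,(2|\theta^Tz|)^{1/\alpha}\}$. The divergence between the samples is thus at most
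$$
C_\alpha nE|\theta^TZ|^{1+2/\alpha}\le C_\alpha'nr^{1+2/\alpha}=C_\alpha'a^{1+2/\alpha}d.
$$
For small $a$, Fano's method (Tsybakov, 2009, Theorem 2.5) gives a parameter at which $E|\bar{\hat c}(Z)-c^*(Z)|$ is at least a constant multiple of $r$. Finally, $e_z(\hat c(z))$ is at least a constant multiple of $|\bar{\hat c}(z)-c^*(z)|^{1+1/\alpha}$. Jensen's inequality gives the bound on $Ee(\hat c)$. \eop

\section*{Appendix B: statistical queries and two counterexamples}

\noindent{\bf Proof of Theorem 4(i).} On the cube, $|c^*|\le1$ means that $\|\theta^*\|_1\le1$. Let $\epsilon\le1$ and $\delta=\epsilon/\kappa^2$. For $\|\theta\|_1\le1$, put $c_\theta(z)=\theta^Tz$ and
$$
F(\theta)=\frac1{2\delta}E\{YZ\,{\bf1}(|X-c_\theta(Z)|\le\delta)\}.
$$
Write $c_\theta-c^*=(X-c^*)+(c_\theta-X)$. Lemma 1 and Jensen's inequality give
$$
\langle F(\theta),\theta-\theta^*\rangle\ge e(c_\theta)/\kappa-\bar b\delta.
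$$
With $d+1$ queries of tolerance $\tau=\epsilon\delta/(4\kappa)$ we obtain an approximation to $F(\theta)$. It has Euclidean norm at most $\kappa\sqrt{d+1}$, and changes this inner product by at most $\tau/\delta$. Run $n'$ steps of projected gradient descent on the $\ell_1$ ball with these vectors. By the usual regret bound, the average excess error of the iterates is at most $\epsilon/2+2\kappa^2\{(d+1)/n'\}^{1/2}$. This is at most $3\epsilon/4$ for polynomially large $n'$. One further query per iterate estimates its misclassification error, and selects an iterate with excess error at most $\epsilon$. \eop

\noindent{\bf Proof of Theorem 4(ii).} Let $k=2\lfloor(\log_2d)/4\rfloor$. For $S\subset\{1,\ldots,d\}$ with $|S|=k$, define
$$
\xi_S(U)=\frac1k\sum_{i\in S}\prod_{j\in S\setminus\{i\}}U_j,\qquad
h_S=\frac12\Big(\xi_S-1+\frac1k\Big),\qquad
c_S=\frac1{2k}\Big(k-1-\sum_{i\in S}U_i\Big).
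$$
Then $|h_S|\le1$ and $|c_S|\le1$. Note that $\xi_S=(\prod_{j\in S}U_j)\,k^{-1}\sum_{i\in S}U_i$, and that $k$ is even. If $U_i=1$ for all $i\in S$, then $h_S=1/(2k)$ and $c_S=-1/(2k)$. Otherwise $h_S\le-1/(2k)$ and $c_S\ge1/(2k)$. Hence $\sign(x-c_S)=\sign(h_S)$ on the band $|x|<1/(2k)$.

In both examples $X$ is independent of $U$, and $c^*=c_S$. For the first model, let $X$ be uniform on $[-2,2]$, and let $\eta_z(x)$ equal $h_S$ on the band and zero elsewhere. For the second, let $X$ be uniform on the band, and let $\eta_z(x)=|h_S|\sign(x-c_S)$. In both, $\eta_z=h_S$ on the band, and the band has probability $\pi\ge1/(4k)$. Let $P_0$ be the reference distribution obtained by replacing $\xi_S$ by zero on the band.

Draw $S$ uniformly, and let $M=\binom d{k-1}$. For any fixed function $|\psi|\le1$, Jensen's inequality and the orthonormality of the parities give
\begin{equation}
E_S\{E_U(\psi\xi_S)\}^2\le\frac1M\sum_{|S'|=k-1}\Big\{E_U\Big(\psi\prod_{j\in S'}U_j\Big)\Big\}^2\le\frac1M. \label{eq:parity}
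\end{equation}
Fix the algorithm's random seed, and answer every query exactly under $P_0$. The queries and the output then do not depend on $S$. The true value of each query differs from its answer by $E_U(\psi\xi_S)/2$, for some $|\psi|\le1$ that does not depend on $S$. By (\ref{eq:parity}), all answers are valid except with probability $Q/(4M\tau^2)$.

Let $\psi_0(U)$ be the probability that the output classifier predicts $1$, given $U$ and given that $X$ is in the band. Its excess error is
$$
\pi E_U\{\max(h_S,0)-\psi_0h_S\}\ge\pi\Big\{\frac{2^{-k}}{2k}-\frac12E_U(\psi_0\xi_S)\Big\}.
$$
By (\ref{eq:parity}), this is at least $2^{-k}/(16k^2)$ except with probability $4k^24^k/M=o(1)$. Since $2^{-k}\ge d^{-1/2}$, it then exceeds $1/d$ for large $d$. Consider the oracle that returns the $P_0$ answer whenever that answer is valid. Success with probability $1/2$ against it requires $1/2\le Q/(4M\tau^2)+o(1)$. Hence $Q/\tau^2\ge M\ge(d/k)^{k-1}\ge d^{a\log d}$ for all large $d$. \eop

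\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Balcan, M.-F., Broder, A. and Zhang, T. (2007). Margin based active learning. {\it COLT}.

Belkin, M. (2018). Approximation beats concentration? An approximation view on inference with smooth radial kernels. {\it COLT}.

Borell, C. (1974). Convex measures on locally convex spaces. {\it Ark. Mat.}, 12.

Chen, S., Koehler, F., Moitra, A. and Yau, M. (2020). Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787.

Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. {\it COLT}; arXiv:2002.05632.

Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2021). Efficiently learning halfspaces with Tsybakov noise. {\it STOC}.

Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2022). Learning general halfspaces with general Massart noise under the Gaussian distribution. {\it STOC}; arXiv:2108.08767.

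Feldman, V. (2011). Distribution-independent evolvability of linear threshold functions. {\it COLT}.

Feng, H., Ning, Y. and Zhao, J. (2022). Nonregular and minimax estimation of individualized thresholds in high dimension with binary responses. {\it Ann. Statist.}, 50; arXiv:1905.10888.

Fokkema, H., van der Hoeven, D., Lattimore, T. and Mayo, J. J. (2024). Online Newton method for bandit convex optimisation. {\it COLT}; arXiv:2406.06506.

Hanneke, S. (2014). Theory of disagreement-based active learning. {\it Found. Trends Mach. Learn.}, 7.

Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. {\it Mach. Learn.}, 69.

Hedayat, A. S., Wang, J. and Xu, T. (2013). On minimum clinically important difference. arXiv:1307.3646.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. {\it Econometrica}, 60.

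Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. {\it J. ACM}, 45.

Langberg, M. and Schulman, L. J. (2010). Universal $\epsilon$-approximators for integrals. {\it SODA}.

Lattimore, T. and Gy\"orgy, A. (2023). A second-order method for stochastic bandit convex optimisation. {\it COLT}.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. {\it J. Econometrics}, 97.

Liu, N., Liu, Y., Sasaki, Y. and Wan, Y. (2026). Root-$n$ asymptotically normal maximum score estimation. arXiv:2604.13399.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. {\it J. Econometrics}, 3.

Massart, P. and N\'ed\'elec, \'E. (2006). Risk bounds for statistical learning. {\it Ann. Statist.}, 34.

Mukherjee, D., Banerjee, M. and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. {\it Ann. Statist.}, 49; arXiv:1903.10063.

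Nasser, R. and Tiegel, S. (2022). Optimal SQ lower bounds for learning halfspaces with Massart noise. {\it COLT}; arXiv:2201.09818.

Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. {\it Ann. Statist.}, 32.

Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.

van der Hoeven, D., van Erven, T. and Kot{\l}owski, W. (2018). The many faces of exponential weights in online learning. {\it COLT}.

Zhang, C. and Li, Y. (2021). Improved algorithms for efficient active learning halfspaces with Massart and Tsybakov noise. {\it COLT}.

\endgroup
\end{document}
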